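# DEEP MAX POOLING CAN EXPAND ANGLES AT INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max pooling has been reported to contract the angle between the features of a random network, whatever the data. We prove that it can do the opposite when repeated in depth. We study bias-free ReLU convolutional networks with He initialization and circular padding, in which repeated max pooling reduces a $d\times d$ image to one vector. Brightening a constant image by a relative amount $d^{-c}$ on a Sierpiński carpet turns its feature through an angle bounded below independently of the depth. The carpet does not depend on the weights, and the statement holds with high probability already at width $C\log\log d$. For *every* image, a random carpet of contrast $\varepsilon$ makes the expected squared norm grow by a factor of at least $d^{c\varepsilon}$, at every width above a constant. Average pooling has neither effect. At infinite width, normalizing each position restores the contraction of low-contrast images for $2\times2$ windows. It fails to do so for larger windows when the convolutions are large and non-overlapping. The constants depend on the architecture and are not explicit.

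## 1 INTRODUCTION

Much of what is known about deep networks at initialization rests on two properties of a random ReLU layer. It preserves squared norms on average (He et al., 2015). It also contracts angles: at infinite width it replaces a cosine similarity $\rho$ by
$$\hat r(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}$$
(Cho & Saul, 2009; Daniely et al., 2016). After $L$ such layers, every nonzero angle is asymptotic to $3\pi/L$ (Hayou et al., 2019). Jakub & Nica (2024) study this depth degeneracy at finite width, and Nachum et al. (2022) study the contraction caused by a convolutional layer.

Anonymous (n.d.) adds pooling to this picture. That paper analyzes one hidden layer and argues that pooling is the main source of contraction. It states that max pooling contracts strongly for all data, in both fully connected and convolutional networks. Practical networks such as VGG (Simonyan & Zisserman, 2015) pool many times, which raises the question of whether the contraction compounds with depth.

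### 1.1 CONTRIBUTION

Pooling does nothing to a constant feature map, so one might expect that at worst it leaves the ReLU contraction unchanged. We show that repeated max pooling is in fact unstable. For the networks of Section 2:

1. We prove that every local defect in a constant feature map, even a dark one, eventually increases its total energy, provided the width is large enough (Lemma 4.5).
2. We deduce that a faint Sierpiński carpet on a periodic background is amplified exponentially in depth, in both norm and angle. Width logarithmic in the depth suffices (Theorem 4.2).
3. We show that every image, under a faint random mask, has exponentially growing expected activations at all widths above a constant (Theorem 4.4).
4. For infinitely wide normalized networks with large non-overlapping convolutions, we locate the threshold of stability between $2\times2$ and $3\times3$ windows (Theorem 4.6).

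### 1.2 RELATED WORK

Xiao et al. (2018) develop a mean field theory of convolutional networks, and Xiao et al. (2020) add a final global average pooling. De Palma et al. (2021) prove robustness guarantees for random networks with linear pooling. These analyses use a closed recursion for pairwise covariances, which is unavailable for max pooling over two-dimensional windows.

Martens et al. (2021, Section 20.2) approximate the effect of max pooling on norms and cosines by the identity when the pooled vectors are close. Our results show that the error of this approximation can grow exponentially, starting from arbitrarily close vectors. Tseran & Montúfar (2023) derive initializations for maxout networks, where the maximum is over independent units and changes the second moment by a fixed factor. No fixed factor corrects spatial max pooling.

Random ReLU networks have adversarial examples (Daniely & Shacham, 2020; Bartlett et al., 2021). Those are computed from the weights, whereas ours are fixed before the weights are drawn. We know of no earlier proof that max pooling amplifies uniformly small, weight-independent perturbations exponentially. Our random mask is a variant of the random curdling of Mandelbrot (1982).

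### 1.3 NOTATION

| Symbol | Meaning |
|---|---|
| $r(t)$, $t_+$, $t_-$ | $r(t)=t_+=\max(t,0)$ and $t_-=\max(-t,0)$ |
| $\lvert z\rvert$, $\rho$, $\angle$ | norm, cosine similarity and angle of feature vectors |
| $\Vert x\Vert^2$ | the mean of $\lvert x_u\rvert^2$ over one period of a field $x$ |
| $b,k,p$ | convolutions per stage, kernel side, pooling side |
| $S$, $d=p^S$, $m$ | number of stages, image side, width |
| $\beta$, $U$ | $\beta=b(k-1)$ and $U=[-\beta,\beta]^2\cap\mathbb Z^2$ |
| $\kappa$ | $\sqrt{2/\pi}$ |
| $c,C$ | positive constants depending only on $b,k,p$, which may change between occurrences |

## 2 THE PROBLEM SETTING

Fix $b\ge1$, $k\ge2$ and $p\ge2$. An image is a $d$-periodic field of vectors $x=(x_u)_{u\in\mathbb Z^2}$. The **patch** of a field $z$ at $u$ is the vector $k^{-1}(z_{u+v})_{v\in\{0,\dots,k-1\}^2}$. A **layer** applies
$$\sigma(w)=\sqrt{2/m}\;r(Ww)$$
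to every patch $w$. Here $W$ has $m$ rows and i.i.d. standard normal entries, drawn independently for each layer.

We also allow $m=\infty$. Then $\sigma(w)=\sqrt2\,r(Z(w))\in L^2$, where $Z$ is a centered Gaussian process with $\mathbb E Z(w)Z(w')=\langle w,w'\rangle$. In this case all inner products of features are deterministic.

A **stage** consists of $b$ layers followed by pooling. The pooled feature at $u$ is the channelwise maximum over the window $pu+\{0,\dots,p-1\}^2$. Let $\mathcal M_s(x)$ be the field after $s$ stages, and $\mathcal A_s(x)$ its analogue with average pooling. After $S$ stages the field is constant, and we regard it as one vector.

Two facts follow by induction on $s$:

- The feature $\mathcal M_s(x)_u$ depends only on the pixels in $p^s(u+[0,\beta+1)^2)$.
- A field that is constant outside $U$ is still constant outside $U$ after each stage.

**Carpets.** The proofs fix an integer $T$ and a number $\eta\in(0,1/2)$, depending only on $b,k,p$. Put $D=p^T$. Given an integer $a\ge0$, the *squares of level $j$* are
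$$p^aD^j\big(Dv+[0,\beta+1)^2\big),\qquad v\in\mathbb Z^2,\quad 0\le j<J:=\lfloor (S-a)/T\rfloor .$$
Given a contrast $\varepsilon\in(0,1]$, start from the mask $\mu_0\equiv1+\varepsilon$. Obtain $\mu_{j+1}$ from $\mu_j$ by overwriting squares of level $j$, and put $\mu=\mu_J$.

- For the **Sierpiński mask**, overwrite every square with the value $1$.
- For the **random mask**, take $a=0$. Independently for each square in one period, overwrite it with $1$ with probability $\eta/2$, overwrite it with $1+\varepsilon$ with probability $\eta/2$, and otherwise leave it alone.

In both cases the image $\mu x$ differs from $x$ by a relative amount at most $\varepsilon$ at every pixel.

## 3 A TOY EXAMPLE

### 3.1 CAN A DARK PIXEL BRIGHTEN AN IMAGE?

It can. Take $b=1$, $k=3$, $p=2$ and $m=\infty$. In the one-channel image $x\equiv1$, lower one pixel to $1-\varepsilon$. Nine patches see this pixel, and each has norm $1-\varepsilon/9+o(\varepsilon)$.

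One pooling window consists of four such patches. They hold the dark pixel in different places, so they point in different directions. The expected maximum of four independent standard normals is $1.029\ldots$, and the pooled feature has norm
$$1+\Big(\frac{\kappa\cdot 1.029\ldots}{3}-\frac19\Big)\varepsilon+o(\varepsilon)\approx1+0.16\,\varepsilon .$$
Every other window contains an untouched patch, so its pooled feature has norm at least $1$.

This suggests a feedback loop. Small holes brighten a region. Larger holes then have more contrast against it and brighten it further. The difficulty is that after many stages a hole is blurred and has a rim that we cannot compute. We therefore need an overshoot theorem for arbitrary defects. The example itself is not used in the proofs.

## 4 THEORETICAL ANALYSIS OF THE EXPANSION

Average pooling gives the baseline.

**Proposition 4.1.** *At every width and for all images $x,y$,*
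$$\mathbb E|\mathcal A_S(y)-\mathcal A_S(x)|^2\le\|y-x\|^2,\qquad \mathbb E|\mathcal M_S(y)-\mathcal M_S(x)|^2\le d^2\|y-x\|^2 .$$

So with average pooling at infinite width, a mask of contrast $\varepsilon$ turns the feature of a constant image by at most $\arcsin\varepsilon$. With max pooling the amplification is a power of $d$.

**Theorem 4.2.** *Let $x\ne0$ have period $p^a$, where $S-a$ is a positive multiple of $T$. Let $\mu$ be the Sierpiński mask of contrast $\varepsilon$. With probability at least $1-CSe^{-cm}$,*
$$\frac{|\mathcal M_S(\mu x)|}{|\mathcal M_S(x)|}\ge1+\varepsilon e^{c(S-a)},\qquad 
\sin\angle\big(\mathcal M_S(\mu x),\mathcal M_S(x)\big)\ge c\min\{1,\varepsilon e^{c(S-a)}\}.$$

For a constant image we may take $a<T$, which gives the following.

**Corollary 4.3.** *Let $x\neq0$ be constant, $S\ge C$ and $m\ge C\log S$. There is an image $y$, independent of the weights, with $|y_u-x_u|\le d^{-c}|x_u|$ for all $u$, such that $1-\rho(\mathcal M_S(x),\mathcal M_S(y))\ge c$ with probability at least $1-1/S$.*

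An independent Gaussian linear readout therefore gives $x$ and $y$ opposite signs with probability bounded below. The order of the width is optimal, since each layer sends a constant field to zero with probability at least $2^{-m}$.

The instability of norms does not need a periodic background.

**Theorem 4.4.** *Let $C\le m\le\infty$, and let $\mu$ be the random mask of contrast $\varepsilon$. For every image $x$,*
$$\mathbb E|\mathcal M_S(\mu x)|^2\ge e^{c\varepsilon S}\|x\|^2,$$
*where the expectation is over the mask and the weights. If in addition $\mathbb E|\mathcal M_S(x)|^2\le B\|x\|^2$ with $B\ge1$, then*
$$\mathbb E|\mathcal M_S(\mu x)|^2\ge \exp\!\big(cS-C\varepsilon^{-1}\log(2B)\big)\|x\|^2 .$$

Constant images satisfy $\mathbb E|\mathcal M_S(x)|^2=\|x\|^2$, and changing the weight variances multiplies all outputs by the same number. Hence no choice of variances preserves norms, uniformly in depth, on a fixed neighborhood of a constant image.

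Both theorems rest on the following lemma.

**Lemma 4.5 (overshoot).** *There are $T_1\ge1$ and $\delta>0$, depending only on $b,k,p$, with the following property. Let $z$ be a field on $\mathbb Z^2$ that equals a vector $q$ outside $U$, and put $A=\max_u|z_u-q|$. Then*
$$\sum_u\Big(|\mathcal M_{T_1}(z)_u|^2-|\mathcal M_{T_1}(q)_u|^2\Big)\ge\delta A(|q|+A)$$
*at $m=\infty$, and in expectation for every $m\ge C$.*

The right side is linear in $A$ for small defects, and the defect may point in any direction.

Since the feedback passes through norms, one may try to stop it by normalizing. Let $m=\infty$, let the pixels be unit vectors with at least two channels, and rescale each pooled vector to unit length. Here we also allow *non-overlapping* convolutions, in which the patch at $u$ is read from $ku+\{0,\dots,k-1\}^2$ and $d=(k^bp)^S$. Fix a unit pixel $q$. Let $\Delta_S(\theta)$ be the supremum of the angle between the outputs of the constant image $q$ and of an image whose pixels all lie within angle $\theta$ of $q$.

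**Theorem 4.6.** *There are absolute constants $\theta_1>0$ and $k_0$ such that the following hold for the normalized network and $0<\theta\le\theta_1$.*

1. *If $p=2$, with either kind of convolution, then $\Delta_S(\theta)\le\theta$ and $\Delta_S(\theta)\sim3\pi/(bS)$ as $S\to\infty$.*
2. *If $p\ge3$ and the convolutions are non-overlapping with $k\ge k_0$, then $\Delta_S(\theta)\ge c\min\{1,\theta e^{cS}\}$.*

In the first case, the worst-case angle decays at exactly the rate of a network without pooling.

## 5 DISCUSSION AND LIMITATION

Our results are compatible with the strong contraction that Anonymous (n.d.) measures for one pooling layer on standard data sets. They show that this contraction does not extend to a data-independent law for deep networks.

The constants in Lemma 4.5 come from compactness. The exponents may be very small, and we make no quantitative claim about networks with five stages. Training and batch normalization are not covered.

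The angle bound in Theorem 4.2 needs a periodic background. For general images we control only norms, and only in expectation. We leave open whether the second part of Theorem 4.6 holds for overlapping convolutions.

## 6 CONCLUSION

A convolution turns differences of norm between nearby positions into differences of direction. Max pooling turns differences of direction back into norm. On a faint self-similar image this loop has gain larger than one and overcomes the contraction of the ReLU layers. Average pooling has no such gain, and at infinite width normalization removes it near constant images for $2\times2$ windows.

## REFERENCES

Anonymous. Contraction property of pooling layer. Manuscript under double-blind review, n.d.

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

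A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

A. Daniely and H. Shacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

G. De Palma, B. Kiani, and S. Lloyd. Adversarial robustness guarantees for random deep neural networks. *ICML*, 2021.

H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2024.

B. Mandelbrot. *The Fractal Geometry of Nature*. Freeman, 1982.

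J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using deep kernel shaping. arXiv:2110.01765, 2021.

I. Nachum, J. Hązła, M. Gastpar, and A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. *ICLR*, 2022.

K. Simonyan and A. Zisserman. Very deep convolutional networks for large-scale image recognition. *ICLR*, 2015.

D. Teichroew. Tables of expected values of order statistics and products of order statistics for samples of size twenty and less from the normal distribution. *Ann. Math. Statist.*, 27, 1956.

H. Tseran and G. Montúfar. Expected gradients of maxout networks and consequences to parameter initialization. *ICML*, 2023.

L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, and J. Pennington. Dynamical isometry and a mean field theory of CNNs. *ICML*, 2018.

L. Xiao, J. Pennington, and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.

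## A PRELIMINARIES AND PROOF OF PROPOSITION 4.1

At $m=\infty$, the formula for $\hat r$ gives $|\sigma(w)|=|w|$ and, with $\theta=\angle(w,w')$,
$$|\sigma(w)-\sigma(w')|^2=|w-w'|^2-\tfrac2\pi|w||w'|(\sin\theta-\theta\cos\theta).$$
Also $\mathbb E[\sigma(w)Z(v)]=\langle w,v\rangle/\sqrt2$. It follows that
$$|w-w'|/\sqrt2\le|\sigma(w)-\sigma(w')|\le|w-w'|,\tag{1}$$
$$|\sigma(w)-\sigma(w')|\ge(1-C|w-w'|)\,|w-w'|\quad\text{if }|w'|=1.\tag{2}$$
At finite width, the expected inner products after one layer, with or without pooling, equal their infinite-width values.

*Proof of Proposition 4.1.* Forming patches preserves $\|\cdot\|$. By (1), $\sigma$ does not increase expected squared distances. Average pooling does not increase $\|\cdot\|$, by Jensen's inequality. Since $(\max_i a_i-\max_i a_i')^2\le\sum_i(a_i-a_i')^2$, max pooling multiplies mean squared distances by at most $p^2$. ∎

**States.** To treat defects of all sizes together, write a field as $z_u=q+t\xi_u$ with $q\ne0$. We call $(t,q,\xi)$ a *state*. Forming patches acts linearly on $q$ and $\xi$. Applying $\sigma$ and pooling the patches $q+t\xi_1,\dots,q+t\xi_n$ gives
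$$q'=\sigma(q),\qquad \xi'=\frac{\max_i\sigma(q+t\xi_i)-\sigma(q)}{t}.\tag{3}$$
A layer without pooling is the case $n=1$. We extend (3) to $t\in[0,\infty]$ by taking limits. At $m=\infty$ these are
$$\xi'=\sqrt2\,\mathbf 1_{\{Z(q)>0\}}\max_iZ(\xi_i)\quad(t=0),\qquad \xi'=\max_i\sigma(\xi_i)\quad(t=\infty).$$

**Lemma A.1.** *Fix finitely many layers and sites, and consider input states with $|q|=1$ and $|\xi_u|\le1$. At $m=\infty$, the Gram matrix of the output $(q',\xi')$ is a continuous function of $t\in[0,\infty]$ and of the input Gram matrix. For each $\zeta>0$, at width $m$ it is within $\zeta$ of this value, except with probability $C_\zeta e^{-c_\zeta m}$. Its expectation converges to this value as $m\to\infty$. Both statements are uniform in the state.*

*Proof.* Consider one layer, with input Gram matrix $\Gamma$. Represent the Gaussian variables as $\Gamma^{1/2}$ times a standard normal vector. The function $(t,u,v)\mapsto(r(u+tv)-r(u))/t$ is bounded by $|v|$ and is continuous on $[0,\infty]\times\mathbb R^2$, except where $t=u=0$. Dominated convergence gives continuity wherever $q\ne0$.

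At width $m$, each output entry is the average of $m$ i.i.d. variables with the infinite-width mean and bounded subexponential norm. Bernstein's inequality, uniform continuity on compact sets and induction on the layers give the probability bound. The entries have second moments bounded uniformly in $m$, so the expectations converge uniformly too. ∎

## B PROOF OF LEMMA 4.5

Let $m=\infty$ and $|q|=1$. Call $h=-\langle\xi,q\rangle$ the *darkness* of $\xi$. In (3), write $h_i=-\langle\xi_i,q\rangle$ and $h'=-\langle\xi',q'\rangle$.

**Lemma B.1.** *Let $\lambda>0$. In (a)–(c), assume $t<\infty$ and $\lambda t\le1$.*

(a) *$h'\le\min_ih_i$, and $h'\le\frac1n\sum_ih_i-\frac{2}{\pi n}\max_{i,j}|\xi_i-\xi_j|$.*

(b) *If $n=p^2$ and $|\xi_i|^2\ge\lambda h_i$ for all $i$, then $|\xi'|^2\ge\gamma\lambda h'$, where $\gamma=\frac34p^{-3/2}$.*

(c) *If $n=1$ and $|\xi_1|^2\ge\lambda h_1$, then $|\xi'|^2\ge(1-C\lambda t)_+\lambda h'$.*

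(d) *For every $t\in[0,\infty]$, if $\xi'$ is a multiple of $q'$, then each $\xi_i$ is a multiple of $q$.*

The point of (b) is that $\gamma>p^{-2}$.

*Proof.* Put $g=Z(q)$ and $Y_i=Z(\xi_i)$, and let $\mathbb E_+$ denote expectation given $g>0$. On $\{g>0\}$ we have $\xi'=\sqrt2\,Y$, where
$$Y=\max(-g/t,Y_1,\dots,Y_n).$$
Therefore
$$h'=-\mathbb E_+[gY],\qquad h_i=-\mathbb E_+[gY_i],\qquad|\xi'|^2\ge\mathbb E_+Y^2 .$$

(a) Use $Y\ge Y_i$ and $Y\ge\frac1n\sum_lY_l+\frac1n|Y_i-Y_j|$, together with $\mathbb E_+[g|Z(v)|]=\mathbb E|gZ(v)|\ge\frac2\pi|v|$.

(d) If $Y=\ell g$ on $\{g>0\}$, then $Y_i\le\ell g$ there. So $Y_i$ has no Gaussian component independent of $g$.

(c) We may assume $h'>0$. If $|\xi'|\ge\lambda$, use $h'\le|\xi'|$. Otherwise $|\xi_1|\le\sqrt2\lambda$ by (1), and (2) gives $|\xi'|^2\ge(1-C\lambda t)_+|\xi_1|^2$. Now use $h'\le h_1$.

(b) We may assume $h'>0$, so that all $h_i\ge h'>0$. Let $\alpha_i\in[0,\pi/2)$ be the angle between $\xi_i$ and $-q$. Then
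$$h_i=|\xi_i|\cos\alpha_i,\qquad |\xi_i|\ge\lambda\cos\alpha_i,\qquad Y_i=h_i(-g+G_i\tan\alpha_i),$$
where the $G_i$ are standard normal and independent of $g$. Polar coordinates give
$$\mathbb E_+(Y_i)_+^2=|\xi_i|^2w(\alpha_i),\qquad w(\alpha)=\frac2\pi\int_0^\alpha\sin^2 u\,du\ge\frac2{3\pi}\sin^3\alpha .$$
Put $\nu=\mathbb E_+[gY_-]$, so that $\nu\ge h'$. By Cauchy–Schwarz, $\mathbb E_+Y_-^2\ge\nu^2$. Hence for every $i$,
$$|\xi'|^2\ge|\xi_i|^2w(\alpha_i)+\nu^2.\tag{4}$$
Put $\tau=1.1/p$, and note that $\gamma<0.27$. There are three cases.

*Some $\alpha_i\ge1.2$.* Since $w(1.2)>0.27$, (4) gives $|\xi'|^2\ge0.27\lambda h'$.

*Some $\alpha_i\in[\arctan\tau,\,1.2]$.* The function $\cos^2\alpha\sin^3\alpha$ is unimodal. It exceeds $0.1$ at the right endpoint, and equals $\tau^3(1+\tau^2)^{-5/2}\ge0.68p^{-3}$ at the left one. By (4) and the AM–GM inequality,
$$|\xi'|^2\ge2\lambda h'\Big(\frac2{3\pi}\cdot0.68\,p^{-3}\Big)^{1/2}\ge\gamma\lambda h'.$$

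*All $\tan\alpha_i<\tau$.* Then $h_i\ge\lambda/(1+\tau^2)$, and also $1/t\ge\lambda$. With $G^*=\max_i(G_i)_+$ we get
$$Y_-\ge\frac{\lambda}{1+\tau^2}(g-\tau G^*).$$
Since $\mathbb EG^*\le(\sum_i\mathbb E(G_i)_+^2)^{1/2}=p/\sqrt2$ and $\mathbb E_+g=\kappa$,
$$\nu\ge\lambda\,\frac{1-1.1/\sqrt\pi}{1+0.55^2}>0.29\lambda .$$
Thus $|\xi'|^2\ge\nu^2\ge0.29\lambda h'$. ∎

*Proof of Lemma 4.5.* Consider the states with $t\in[0,\infty]$, $|q|=1$, $\xi=0$ outside $U$ and $\max_u|\xi_u|=1$. Described by $t$ and their Gram matrices, they form a compact set. After $s$ stages put
$$H_s=\sum_u\frac{2\langle\xi_u,q\rangle+t|\xi_u|^2}{1+t}.$$
By homogeneity, the left side of the lemma equals $A(|q|+A)H_{T_1}$, with $t=A/|q|$.

For $0<t<\infty$ we have $t(1+t)H_s=\sum_u(|z_u|^2-1)$. Layers preserve this sum, and a pooled vector is at least as long as each vector in its window. Hence $p^2H_{s+1}\ge H_s$. By continuity this holds for all $t$.

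We claim that every state has $H_s>0$ for some $s$. This is clear for $t=\infty$. Let $t<\infty$, and after $s$ stages put
$$a_s=\max_u|\xi_u|,\qquad N_s=\sum_u(h_u)_+ .$$

*Step 1: $a_s>0$.* Otherwise apply (d) backwards through all the layers. Every patch of the initial $\xi$ is then a multiple of the constant patch. As $k\ge2$, the initial $\xi$ is constant, hence zero, which is a contradiction.

*Step 2: $N_s/a_s\to0$.* Forming patches replaces both $h_u$ and $|\xi_u|^2$ by their local averages. With (a), this gives $N_s\le p^{-2s}N_0$.

The initial field has finite support, so $|\xi_u|^2\ge\lambda h_u$ at all sites for every sufficiently small $\lambda>0$. Choose such a $\lambda$ with $\lambda t\le1$ and
$$\gamma_1:=\gamma(1-C\lambda t)_+^{\,b-1}>p^{-2}.$$
By (b) and (c), after $s$ stages $|\xi_u|^2\ge\lambda\gamma_1^sh_u$ at all sites. Hence $a_s^2\ge\lambda\gamma_1^sN_s/|U|$, and
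$$\frac{N_s^2}{a_s^2}\le\frac{|U|N_0}{\lambda(p^2\gamma_1)^s}\to0 .$$

*Step 3: overshoot.* The field vanishes outside $U$, so two horizontally adjacent sites differ by at least $a_s/(2\beta+1)$. By (1), they still differ by $ca_s$ after $b-1$ layers. At the last layer of the stage, $k\ge2$ consecutive pairs of adjacent patches then differ by $ca_s$. One of these pairs lies inside a pooling window. By (a), after stage $s+1$,
$$-\sum_uh_u\ge ca_s-N_s .$$
This is positive for large $s$, and then $H_{s+1}>0$. The claim follows.

The sets $\{H_s>0\}$ are open by Lemma A.1, increase with $s$, and cover a compact set. So for some $T_1\ge1$ and $\delta>0$ we have $H_{T_1}\ge2\delta$ for all states. Lemma A.1 then gives $\mathbb EH_{T_1}\ge\delta$ for $m\ge C$. ∎

We now fix $T$ so that $D=p^T\ge10(\beta+1)p^{T_1}$. Let $K$ be a $D\times D$ block of sites centered at the origin, up to rounding. During the first $T_1$ stages, the features at sites of $U$ depend only on input sites in $K$.

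## C PROOF OF THEOREM 4.2

After $a+jT$ stages, the fields produced by $x$ and by $\mu_jx$ are constant. Call their values $P_j$ and $Q_j$, and put $R_j=|Q_j|/|P_j|$. We have $Q_0=(1+\varepsilon)P_0$, and $P_0\ne0$ except with probability $ab2^{-m}$.

Condition on the first $a+jT$ stages, and suppose $P_j\neq0$ and $R_j\ge1$. Put $e=|Q_j-P_j|/|Q_j|$, so that $1-1/R_j\le e\le2$. Let $P^+$ and $Q^+$ be the outputs of the next $T$ stages on the constant fields $P_j$ and $Q_j$. Thus $P^+=P_{j+1}$.

At stage $a+jT$, the field of $\mu_{j+1}x$ is $D$-periodic. It equals $Q_j$ outside $U+D\mathbb Z^2$, and equals $P_j$ at the origin. Its defect therefore has size $A\ge e|Q_j|$.

The periodic copies of the defect do not interact for $T_1$ stages. At $m=\infty$, the mean squared norm never decreases afterwards. So Lemma 4.5 gives, at $m=\infty$,
$$|Q_{j+1}|^2-|Q^+|^2\ge cA(|Q_j|+A).\tag{5}$$
Apply Lemma A.1 to these $T$ stages on the $D\times D$ torus. It shows that (5) holds at width $m$ with half the constant, except with probability $Ce^{-cm}$.

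For any fixed small $\zeta>0$, except with probability $C_\zeta e^{-c_\zeta m}$, we also have
$$\tfrac12|P_j|\le|P^+|,\qquad |Q^+|\le2|Q_j|,\qquad\frac{|Q^+|}{|P^+|}\ge(1-C\zeta e)R_j .\tag{6}$$
Indeed, each norm is preserved up to a factor $1\pm\zeta$, which suffices when $e\ge1/2$. When $e<1/2$, regard $P_j/|Q_j|$ as the state $q+e\xi$ with $q=Q_j/|Q_j|$. Then
$$\frac{|P^+|^2}{|Q^+|^2}=1+e\,\frac{2\langle\xi',q'\rangle+e|\xi'|^2}{|q'|^2}.$$
By Lemma A.1 this is within $C\zeta e$ of its infinite-width value $R_j^{-2}$, which is at least $1/4$.

For $\zeta$ small enough, (5) and (6) give $R_{j+1}\ge(1+ce)R_j$. Since $e\ge1-1/R_j$,
$$R_{j+1}-1\ge(1+c)(R_j-1).$$
A union bound gives $R_j\ge1+\varepsilon(1+c)^j$ for all $j\le J$. This proves the first inequality.

For the angle, consider the last $T$ stages with $P_{J-1}$ as the reference vector. After scaling, their input is a state on the $D\times D$ torus with
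$$|q|=1,\qquad\xi_0=0,\qquad\max_u|\xi_u|=1,$$
and $t\ge R_{J-1}-1$.

For any state satisfying the displayed conditions, and any $t\in[0,\infty]$, the infinite-width output $\xi'$ is not a multiple of $q'$. Otherwise Lemma B.1(d), applied backwards, would make $\xi$ constant. By compactness, the component of $\xi'$ orthogonal to $q'$ has norm at least $c$. By Lemma A.1, the same holds at width $m$, together with $|q'|,|\xi'|\le C$, except with probability $Ce^{-cm}$. Therefore
$$\sin\angle(q'+t\xi',q')\ge\frac{ct}{1+t}\ge c\min\{1,\varepsilon(1+c)^{J-1}\}.\qquad∎$$

## D PROOF OF THEOREM 4.4

For a pooling window with patches $w_1,\dots,w_n$, define its *gain*
$$G=2\,\mathbb E\max_ir(Z(w_i))^2-\frac1n\sum_i|w_i|^2\ge0 .$$
Let $G_s(u)$ be the gain of the window that produces site $u$ at stage $s$. Layers preserve expected energy. So, with sums taken over one period,
$$p^{2s}\,\mathbb E\sum_u|\mathcal M_s(z)_u|^2=\sum_u|z_u|^2+\sum_{l=1}^sp^{2l}\sum_u\mathbb EG_l(u).\tag{7}$$
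In particular, $\mathbb E\|\mathcal M_s(z)\|^2$ is nondecreasing in $s$.

**Lemma D.1.** *Let $m\ge C$, and let $u,v$ be adjacent sites. There is a window of the next stage, determined by $u,v$ and with both in its receptive field, such that $\mathbb EG\ge c|z_u-z_v|\max(|z_u|,|z_v|)$ for every field $z$.*

*Proof.* By (1) and Lemma A.1, the map $\sigma$ shrinks a given norm or distance by more than a factor $2$ with probability at most $Ce^{-cm}$. Argue as in Step 3 of Appendix B. With probability at least $1/2$, a specified window contains patches $w,w'$ with
$$|w|\ge|w'|,\qquad|w|\ge c\max(|z_u|,|z_v|),\qquad|w-w'|\ge c|z_u-z_v|.$$
Its gain is at least $\frac2n\mathbb E|r(Z(w))^2-r(Z(w'))^2|$.

For $y>0$ we have $|y^2-r(y')^2|\ge y\min(y,|y-y'|)$. With probability at least $0.1$, both $Z(w)\ge|w|/2$ and $|Z(w-w')|\ge|w-w'|/4$. Since $|w-w'|\le2|w|$, we obtain $G\ge c|w||w-w'|$. ∎

*Proof of Theorem 4.4.* Fix $j<J$. Condition on $\mu_j$ and on the weights of the first $jT$ stages. Put
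$$z=\mathcal M_{jT}(\mu_jx),\qquad\tilde z=\mathcal M_{jT}(\mu_{j+1}x),\qquad f=\mathcal M_{jT}(x).$$
Apply (7) to $\tilde z$ with $s=T$. The expected increase of energy over that of $z$ is $\mathbb E\sum_u(|\tilde z_u|^2-|z_u|^2)$ plus a sum of nonnegative gains. We distribute these terms among the blocks $K+Dv$. It suffices to describe the share of $K$.

On $K$, the field $\tilde z$ is $z$, $z^0$ or $z^1$, with probabilities $1-\eta$, $\eta/2$ and $\eta/2$. Here $z^0$ and $z^1$ agree with $z$ outside $U$, and
$$z^0_0=f_0,\qquad z^1_0=(1+\varepsilon)f_0 .$$
Put
$$A=\max_{i,\,u\in U}|z^i_u-z_u|,\qquad O=\max_{u,v\in K}|z_u-z_v|,\qquad R=\max_{u\in K}|z_u| .$$
We show that the share of $K$ is at least $c(A+O)R$. Let $\tau_0\in(0,1/2)$ be a small constant.

*Flat blocks: $O\le\tau_0A$.* Give the block the gains $G_l(u)$ with $l\le T_1$ and $u\in U$. For a field $w$, define
$$\Lambda(w)=\sum_{u\in U}|w_u|^2+\sum_{l\le T_1}p^{2l}\sum_{u\in U}\mathbb EG_l(u).$$
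This depends only on the values of $w$ on $K$. It is a fixed linear combination of expected squared norms, and each layer is Lipschitz in mean square. Hence
$$|\Lambda(w)-\Lambda(w')|\le C\max_K|w-w'|\,\max_K(|w|+|w'|).\tag{8}$$

Let $q=z_0$, and let $w^i$ equal $z^i$ on $U$ and $q$ elsewhere. Its defect has size $A_i\le2A$, and $\max_iA_i\ge A-O\ge A/2$. All its gains outside $U$ vanish. So Lemma 4.5 and the accounting in (7) give
$$\Lambda(w^i)-|U||q|^2\ge\delta A_i(|q|+A_i).$$
Since $w^i$ and $z^i$ differ by at most $O$ on $K$, (8) gives
$$\Lambda(z^i)-\sum_{u\in U}|z_u|^2\ge\delta A_i(|q|+A_i)-C\tau_0A(|q|+A).$$
Fix $\tau_0$ small enough. The average of the right side over $i$ is then at least $cA(|q|+A)\ge c(A+O)R$. If no square is overwritten, the share is nonnegative. The expected share is thus at least $c\eta(A+O)R$.

*Rough blocks: $O>\tau_0A$.* Start at a site of norm $R$. Walk inside $K$, in at most $2D$ steps, toward a site whose value differs from the starting value by at least $O/2$. Stop when the value has first moved by $O/4$ or more. As $O\le2R$, all earlier sites have norm at least $R/2$. So there are adjacent $u,v\in K$ with
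$$|z_u-z_v|\max(|z_u|,|z_v|)\ge cOR .$$

Give the block one quarter of the gain of the window from Lemma D.1. The receptive field of this window meets at most four blocks. It also meets $K$, so the window has not been given to a flat block. No gain is therefore counted more than once.

When the square is left alone, this contributes at least $cOR$. Overwriting the square costs at most $2|U|AR\le COR/\tau_0$. The expected share is at least
$$\big((1-\eta)c-\eta C/\tau_0\big)OR .$$
Fix $\eta$ small enough. The share is then at least $c(A+O)R$.

*Summation.* We have $(1+\varepsilon)(z_0-z_0^0)-(z_0-z^1_0)=\varepsilon z_0$, so $A\ge\varepsilon|z_0|/3$. Also $A\ge|z_0|-|f_0|$ and $|z_0|\ge R-O$. Hence
$$(A+O)R\ge\max\Big\{\frac{\varepsilon R^2}3,\ \frac{R^2-|f_0|^2}2\Big\}.$$
The average of $R^2$ over the blocks is at least $\|z\|^2$. The average of $|f|^2$ over their origins is at most $D^2\|f\|^2$. With $E_j=\mathbb E\|\mathcal M_{jT}(\mu_jx)\|^2$, we conclude that
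$$E_{j+1}\ge E_j+c\max\big\{\varepsilon E_j,\ E_j-D^2\,\mathbb E|\mathcal M_S(x)|^2\big\}.$$

Now $E_0=(1+\varepsilon)^2\|x\|^2$ and $\mathbb E|\mathcal M_S(\mu x)|^2\ge E_J$. The first term in the maximum proves the first claim. It also brings $E_j$ above $2D^2B\|x\|^2$ within $C\varepsilon^{-1}\log(2B)$ steps. From then on, the second term multiplies $E_j$ by at least $1+c/2$ per step. This proves the second claim. ∎

## E PROOF OF THEOREM 4.6

**Lemma E.1.** *For any four vectors $\xi_i$, the variable $M=\max_iZ(\xi_i)$ satisfies*
$$\mathbb EM^2\le\max_i|\xi_i|^2+\frac{\sqrt6}4(\mathbb EM)^2 .$$

*Proof.* By continuity, assume that the $\xi_i$ are the vertices of a nondegenerate tetrahedron, with surface area $\Sigma$. Minkowski's formula (see Groemer, 1996) states that a convex body in $\mathbb R^3$ with support function $\psi$ has surface area $\int_{\mathbb S^2}(\psi^2-\frac12|\nabla_{\mathbb S^2}\psi|^2)$. In Gaussian form it reads
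$$\mathbb EM^2=\mathbb E|\xi_{i^*}|^2+\frac{\Sigma}{2\pi},$$
where $i^*$ is the maximizing index. A common component of the $\xi_i$ orthogonal to their affine hull adds the same amount to both sides.

Among the three segments joining midpoints of opposite edges, take the longest, of length $\ell$. Let those two edges have lengths $2u$ and $2v$. The squared lengths of the other two segments sum to $2(u^2+v^2)$, so $u^2+v^2\le\ell^2$. Bound the height of each face by its median and use concavity of the square root:
$$\Sigma\le2u\sqrt{\ell^2+v^2}+2v\sqrt{\ell^2+u^2}\le2(u+v)\sqrt{\ell^2+uv}\le\frac{\sqrt6}4(u+v+\ell)^2 .$$

Label the two edges $12$ and $34$. The range of the four variables $Z(\xi_i)$ is at least
$$\tfrac12|Z(\xi_1+\xi_2-\xi_3-\xi_4)|+\tfrac12|Z(\xi_1-\xi_2)|+\tfrac12|Z(\xi_3-\xi_4)| .$$
Taking expectations gives $2\mathbb EM\ge\kappa(u+v+\ell)$. Hence $(u+v+\ell)^2\le2\pi(\mathbb EM)^2$, which completes the proof. ∎

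*Proof of part 1.* Forming patches keeps all features within the same angle of the reference feature. Consider four unit patches $w_i=q\cos\theta_i+\xi_i$ with $\xi_i\perp q$. Let $\theta=\max_i\theta_i$ be small, and put $s=\max_{i,j}|\xi_i-\xi_j|$. All constants in this part are absolute.

Since $|\cos\theta_i-\cos\theta|\le C\theta s$, replacing each $\cos\theta_i$ by $\cos\theta$ moves the pooled feature by $O(\theta s)$. It then becomes a multiple of
$$F=\sqrt2\,r(g+N),\qquad g=Z(q),\quad N=M/\cos\theta,$$
where $M=\max_iZ(\xi_i)$ is independent of $g$. Integrating over $g$ and expanding in $N$ gives
$$|F|^2=1+2\kappa\,\mathbb EN+\mathbb EN^2+\tfrac\kappa3\mathbb EN^3+O(\theta^4),$$
$$\langle F,\sigma(q)\rangle=1+\kappa\,\mathbb EN+\tfrac\kappa6\mathbb EN_-^3+O(\theta^4).$$
The inner product is at least $1+\kappa\mathbb EN\ge1$. Hence
$$\tan^2\angle(F,\sigma(q))\le\mathbb EN^2-\kappa^2(\mathbb EN)^2+\tfrac\kappa3\big(\mathbb EN^3-\mathbb EN_-^3\big)+O(\theta^4).$$

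Now $\sqrt6/4<2/\pi=\kappa^2$ and $\mathbb EM\ge s/\sqrt{2\pi}$. By Lemma E.1, the first two terms total at most $\tan^2\theta-cs^2$. The variable $N$ is within $O(s)$ in $L^3$ of a centered normal with variance $\tan^2\theta$. So the third term is $-\frac2{3\pi}\theta^3+O(\theta^2s+\theta^4)$. Since $C\theta^2s-cs^2\le C'\theta^4$, the output angle is at most
$$\theta-\frac{\theta^2}{3\pi}+C\theta^3 .$$

Taking four equal patches gives the same bound for a layer without pooling. For small $\theta$ this function is increasing and less than $\theta$. Along its iterates, the increments of $1/\theta$ tend to $1/(3\pi)$. This gives both upper bounds. For a constant image, each layer maps $\theta$ to $\arccos\hat r(\cos\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$, which gives the matching lower bound. ∎

*Proof of part 2.* At any layer, consider the set of attainable features. Receptive fields are disjoint, so every array of attainable features is attainable. Let $R^2$ be the supremum of the variances of finitely supported probability measures on this set. Its diameter is at most $2R$. Initially $R\ge\sin\theta$, and at the output $\Delta_S(\theta)\ge R$.

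Constant arrays and (1)–(2) show that every layer multiplies $R$ by at least $\max\{1/\sqrt2,\,1-CR\}$. It therefore suffices to show that a layer with pooling multiplies $R^2$ by at least $1.005$ when $R$ is small and $k$ is large. A whole stage then maps $R$ to at least $\min\{1.001R,\,c\}$.

Take a measure of variance $V\ge0.999R^2$, and fill a patch with $k^2$ independent samples from it. Let $q$ be the unit vector along the mean patch. The patch is $q+\xi+O(R^2)$, where
$$\xi\perp q,\qquad\mathbb E\xi=0,\qquad|\xi|\le2R,\qquad\mathbb E|\xi|^2=V+O(R^4).$$
For independent patches, the Gram entries of the vectors $\xi$ have standard deviation $O(R^2/k)$. So the Gram matrix of any fixed number of them, divided by $V$, tends in probability to the identity as $k\to\infty$ and $R\to0$.

For a window put $M=\max_iZ(\xi_i)$. Its normalized pooled feature is
$$\sigma(q)+\sqrt2\,\mathbf 1_{\{Z(q)>0\}}M-\kappa(\mathbb EM)\,\sigma(q)+O(R^{3/2}).$$
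The squared distance between two such features is therefore
$$\mathbb E(M-M')^2-\kappa^2(\mathbb EM-\mathbb EM')^2+O(R^{5/2}).$$

Choose a random window as follows. With probability $0.9$, repeat a single random patch. With probability $0.1$, use nine independent patches, repeating them as needed to fill the $p^2\ge9$ places. The maximum of nine independent standard normals has mean greater than $1.485$ and variance greater than $0.357$ (Teichroew, 1956).

The variance of the output is half the expected squared distance between two independent copies. Divided by $V$, it converges as $k\to\infty$ and $R\to0$, uniformly in the measure, to a number that is at least
$$0.9+0.1\cdot0.357+0.09\,(1-2/\pi)\,1.485^2>1.007 .$$
Since $0.999\cdot1.007>1.005$, the claim follows. ∎
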